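# The Computational Power of Random Counterexamples: Exact Learning of DNF Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract**

The fastest published algorithms for exactly learning polynomial-size DNF formulas with membership and equivalence queries take time $2^{\tilde O(n^{1/3})}$. We study this problem when the teacher draws counterexamples at random from a known distribution. For the uniform distribution, we present the Seed-Cover algorithm, which exactly identifies any $s$-term DNF formula on $n$ variables with polynomially many queries, in time $\mathrm{poly}(n)\cdot s^{O(\log\log s)}$. Under two cryptographic assumptions, we show that polynomial time is impossible in this setting. If examples instead have geometrically distributed length, the algorithm runs in polynomial time and needs no membership queries. Its hypotheses are polynomial-size circuits.

**Keywords:** Equivalence Query, Random Counterexample, Exact Learning, DNF Formula

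## 1. Introduction

In exact learning, a *learner* must find a hypothesis that agrees on every example with a *target* function $f$ held by a *teacher*. A *membership query* asks for the value of $f$ on one example. An *equivalence query* proposes a hypothesis $h$, which the teacher either confirms or refutes with a *counterexample* $x$ such that $h(x)\ne f(x)$.

Angluin and Dohrn (2017) replaced the usual adversarial teacher by one who draws $x$ from a known distribution, conditioned on $h(x)\neq f(x)$. They proved that logarithmically many queries then suffice for every finite class, even if hypotheses must belong to the class. Their algorithm examines the whole class. They singled out computational feasibility as an important question and observed that it cannot be expected in general. It remains to ask whether random counterexamples give efficient algorithms for the classes that have resisted exact learning.

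The central such class consists of formulas in disjunctive normal form (DNF). We prove three results about DNF formulas with $n$ variables and $s$ terms.

- With uniformly random counterexamples and membership queries, they are exactly learnable with $\mathrm{poly}(n,s)$ queries in time $\mathrm{poly}(n)\cdot s^{O(\log\log s)}$ (Theorem 13).
- With counterexamples of geometrically distributed length, they are exactly learnable in polynomial time from equivalence queries alone (Theorem 14).
- The first result cannot be improved to polynomial time, assuming that local pseudorandom generators exist and that juntas on few variables are hard to learn (Theorem 19).

The following example shows where the extra power comes from. Suppose counterexamples are uniform, and the learner has a hypothesis $g$ that errs on at most a $2^{-k}$ fraction of the cube. Suppose also that it wants a string of $k-2$ bits with some efficiently testable property. It can propose $g$ with the output flipped on every example whose prefix has the property. One such prefix already accounts for more errors than $g$ has in total, so the counterexample will probably begin with one. Thus $k$ bits of accuracy pay for a search through about $2^k$ candidates.

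To exploit this, we must gain the next bit of accuracy with a search of that size, although there are $3^n$ possible terms. Our main technical result compresses a useful term into a *seed* of about $k/4$ bits, which is decoded with the help of positive examples and membership queries. The seed has an additive overhead. While $k$ is smaller than the overhead, the learner must enumerate the seeds itself. This is the only step that takes superpolynomial time.

Section 2 reviews earlier work and Section 3 gives definitions and two basic procedures. Section 4 constructs small separators, Section 5 constructs short seeds, and Section 6 gives the algorithm and its analysis. Section 7 proves the lower bound, and Section 8 discusses what remains open.

## 2. Related work

Exact learning with queries is due to Angluin (1988). Angluin (1990) showed that polynomially many proper equivalence queries do not suffice for DNF against an adversarial teacher. With arbitrary hypotheses, the best published running times are $2^{O(n^{1/3}\log n\log s)}$, by Klivans and Servedio (2004), and $\mathrm{poly}(n)\cdot 2^{\tilde O(\sqrt s)}$ with membership queries, by Alman et al. (2025). Polynomial time is unlikely against this teacher. Daniely and Vardi (2021) derived hardness of distribution-free PAC learning of DNF from local pseudorandom generators. Angluin and Kharitonov (1995) used signatures to show that membership queries do not help with that problem.

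The work following Angluin and Dohrn (2017) has mainly concerned the number of queries. Bhatia (2021) gave simpler algorithms, Chase et al. (2023) proved a bound in terms of the Littlestone dimension, and Braverman et al. (2026) extended that bound to symmetric teachers. These algorithms also work with the class as an explicit list.

Bshouty et al. (2002) studied counterexamples drawn from an arbitrary unknown distribution. Gavinsky and Owshanko (2004) proved that exact learning in that model is as hard as learning from an adversary, so some restriction on the distribution is needed. Bshouty and Gavinsky (2002) and Głuch and Urbanke (2021) used random counterexamples to reach very small error by boosting. This requires a distribution-free learner, which we do not have for DNF.

Jackson (1997) learned DNF to error $\epsilon$ under the uniform distribution, with membership queries, in time $\mathrm{poly}(n,s,1/\epsilon)$. Exact identification corresponds to $\epsilon<2^{-n}$, where this bound is exponential. For finite automata, Ibarra and Jiang (1991) showed that smallest counterexamples can replace membership queries. Theorem 14 is a result of similar flavor for DNF.

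Several of our ingredients have precedents. Bshouty et al. (1996) learned circuits by voting over candidates sampled with an NP oracle, and obtained such an oracle from subset and superset queries. We obtain only an oracle for short witnesses. Our sweep resembles the walks of Bshouty (1995), Blum and Rudich (1995), and Alman et al. (2025). De et al. (2015) formed candidate terms by intersecting positive examples. Our lower bound follows Angluin and Kharitonov (1995) in using authentication to neutralize membership queries.

## 3. Preliminaries

We fix the model, and then show how the teacher can be used to measure error and to search.

### 3.1. Definitions and notation

Logarithms are base 2 unless written $\ln$. We identify a boolean function with the set of points on which it is 1.

**Definition 1** *A **term** is a set of literals, read as their conjunction. The target $f:\{0,1\}^n\to\{0,1\}$ is a disjunction of at most $s$ terms. A point $x$ is **positive** if $f(x)=1$ and **negative** otherwise.*

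**Definition 2** *Let $\pi$ be a known distribution on $\{0,1\}^n$ with full support. The **error** of a circuit $h$ is $\mathrm{err}(h)=\pi(h\oplus f)$. An equivalence query with $h$ is answered "yes" if $h=f$. Otherwise it is answered with a fresh draw from $\pi$ conditioned on $h\oplus f$.*

**Definition 3** *The **length** of $x$ is the position of its last 1, or 0 if there is none. The **geometric distribution** chooses $j\in\{0,\dots,n\}$ so that $\mathbb P[j\ge i]=2^{-i}$ for $0\le i\le n$, chooses the first $j$ bits uniformly, and sets the other bits to 0.*

Throughout, $\pi$ is either uniform or geometric. Put $K=n$ in the uniform case and $K=2n$ in the geometric case. Every point has probability at least $2^{-K}$.

The learner knows $n$ and $s$, and halts as soon as any query is answered "yes". We do not mention this possibility again in describing procedures. An event holds *with overwhelming probability* if it fails with probability $2^{-\Omega(\log^2 (ns))}$. Because $s$ is only an upper bound, we may assume that it exceeds any given constant.

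### 3.2. Two uses of the teacher

**Lemma 4** *For $0\le k\le K$ there is a procedure $\mathrm{Check}_k(h)$ that makes $O(\log^2(ns))$ equivalence queries and accepts or rejects $h$. With overwhelming probability, $\mathrm{err}(h)\le 2^{-k-1}$ if it accepts and $\mathrm{err}(h)>2^{-k-6}$ if it rejects.*

**Proof** First query $h$. Let $j=k+3$. If $j>K$, reject, since any incorrect hypothesis has error at least $2^{-K}>2^{-j}$.

Otherwise choose a set $C$ whose probability $\eta$ lies in $[2^{-j-1},2^{-j}]$. In the uniform case, fix the first $j$ bits. In the geometric case, take the points of length at least $j$ if $j\le n$. If $j>n$, take the points with $x_n=1$ and $x_1=\dots=x_{j-n-1}=0$.

Let $E=h\oplus f$. A counterexample to $h\oplus C$ lies in $C$ with probability
$$\frac{\pi(C\setminus E)}{\pi(C\setminus E)+\pi(E\setminus C)}.$$
This is at least $3/4$ if $\pi(E)\le 2^{-k-6}\le\eta/4$. It is at most $1/4$ if $\pi(E)>2^{-k-1}\ge4\eta$. Repeat the query $\lceil\log^2(ns)\rceil$ times and accept if most answers lie in $C$. Hoeffding's inequality gives the claim. ■

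**Lemma 5** *Suppose the learner has a circuit $g$ with $\mathrm{err}(g)\le2^{-k}$ and a circuit for a set $\Sigma\subseteq\{0,1\}^a$, where $2a+5\le k\le K$. Using $O(\log^2(ns))$ equivalence queries, it can with overwhelming probability decide whether $\Sigma$ is empty and, if not, draw an element of $\Sigma$. Repeated draws are independent and identically distributed, and give each element probability at most $4/(3|\Sigma|)$.*

**Proof** Assign a cell $C_\sigma$ to each $\sigma\in\{0,1\}^a$. In the uniform case it is the set of points with prefix $\sigma$. In the geometric case it is the single point $\sigma10\cdots0$. The cells are disjoint and have a common probability $p\ge2^{-2a-3}\ge4\cdot2^{-k}$.

Let $C=\bigcup_{\sigma\in\Sigma}C_\sigma$ and query $g\oplus C$. For $\sigma\in\Sigma$, the errors in $C_\sigma$ have probability between $3p/4$ and $p$. The errors outside $C$ have probability at most $p/4$. So if $\Sigma$ is nonempty, the counterexample lies in $C$ with probability at least $3/4$. Given that it does, each cell has probability at most $4/(3|\Sigma|)$.

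Repeat the query up to $\lceil\log^2(ns)\rceil$ times. Return the index of the first cell of $C$ that is hit, and declare $\Sigma$ empty if none is hit. ■

## 4. Separators

A term satisfied by a positive point $x$ must exclude each negative point $y$, using a coordinate on which $x$ and $y$ differ. In this section we use membership queries to narrow down the possible coordinates.

**Definition 6** *Let $x$ be positive and $y$ negative. A **separator** for $(x,y)$ is a set $B$ of literals, each true on $x$ and false on $y$, that intersects every term of $f$ satisfied by $x$.*

The set of all literals true on $x$ and false on $y$ is a separator. We call it the *trivial separator*.

The *sweep from $y$ to $x$* starts at $v=y$ and visits the coordinates in uniformly random order. At coordinate $i$ it sets $v_i$ to $x_i$, unless a membership query shows that this would make $v$ positive. In that case $v$ is left unchanged and $i$ is *blocked*. The output $B$ consists of the literals true on $x$ at the blocked coordinates.

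The final point $v$ is negative and differs from $x$ only at blocked coordinates. Hence $B$ is a separator whenever $x$ is positive. To bound its size, we use a consequence of the Satisfiability Coding Lemma.

**Lemma 7 (Paturi et al., 1999)** *A CNF formula on $n$ variables with at most $w$ literals per clause has at most $2^{n-d/w}$ satisfying assignments that have $d$ or more non-satisfying Hamming neighbors.*

**Lemma 8** *Let $t\ge\log(ns)$ be a positive integer, and let $x$ and $y$ be independent and uniform. The probability that $y$ is negative and the sweep from $y$ to $x$ blocks more than $16t^3$ coordinates is at most $3\cdot2^{-t}$.*

**Proof** Put $w=3t$ and $d=6t^2$. Call a negative point *fragile* if it has more than $d$ positive neighbors. The fraction of points with a neighbor that satisfies a term of $f$ having more than $w$ literals is at most $ns2^{-w}\le2^{-2t}$. Apply Lemma 7 to the negation of the disjunction of the remaining terms. It follows that at most a $2\cdot2^{-2t}$ fraction of the cube is fragile.

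Fix the order of the coordinates. Each step proposes a fresh uniform value for one coordinate and refuses to leave the negative set. Its transition matrix on the negative set is therefore symmetric. By induction, for each negative $v$ and each step, the probability that $y$ is negative and the sweep is at $v$ before that step is exactly $2^{-n}$. So the probability that $y$ is negative and some step starts at a fragile point is at most $2n2^{-2t}\le2\cdot2^{-t}$.

Now fix $x$ and a negative $y$, and reveal the order one coordinate at a time. Let $Y$ count the blocked steps that start at non-fragile points. When $j$ coordinates remain, the next step contributes to $Y$ with conditional probability at most $d/j$. Thus
$$\mathbb E[2^Y]\le\prod_{j=1}^n(1+d/j)\le(en)^d.$$
By Markov's inequality, $Y\le d\log(en)+t\le16t^3$ except with probability $2^{-t}$. ■

## 5. Short seeds for terms

Fix $k$ with $0\le k\le K$. In the uniform case let $X_k=\{0,1\}^n$. In the geometric case let $X_k$ be the set of points of length at most $k+8$. Then $f$ restricted to $X_k$ is a DNF formula with at most $s$ terms on at most $k+8$ variables, and literals, terms and separators will refer to this restriction.

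Fix a nonempty set $P\subseteq X_k$ of positive points. In the uniform case assume that $\pi(P)\ge2^{-k-7}$. We seek terms that cover a noticeable part of $P$ and intersect a given list of separators. The parameters are
$$\kappa=k+8+\lceil\log s\rceil,\qquad \Lambda=\kappa+\lceil\log n\rceil,\qquad z=6\kappa,\qquad b=16\Lambda^6,$$
$$u=\lceil\log(s\Lambda^4)\rceil,\qquad \gamma=2^{-432u-11},\qquad\theta=\frac{\gamma}{4s},\qquad R=\lceil\kappa/8\rceil+432u+10.$$
Put $r=\lceil100\ln(zb)\rceil$ in the uniform case and $r=0$ in the geometric case. Note that $1/\theta$ is polynomial in $n$ and $s$. We have not optimized the constants.

**Definition 9** *A **setup** consists of independent draws from $\pi(\cdot\mid P)$, divided into one **anchor** $x$, a **pool** of $2^u$ points, and a **validation sample** of $\lceil(n+\Lambda^2)/\theta^2\rceil$ points. It also includes a set $J$ that contains each literal independently with probability $2^{-9}$.*

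There are at most $4^n$ sets of literals. By Hoeffding's inequality, with overwhelming probability the validation sample estimates $\pi(H\mid P)$ to within $\theta$ for every term $H$. We then call it *accurate*.

**Definition 10** *A **seed** consists of $\lceil z/(48u)\rceil+r$ pool indices, naming points called **filters**, another $r$ pool indices, naming points called **jurors**, and $R$ **advice bits**.*

*Given a list $B_1,B_2,\dots$ of separators, the seed is decoded into a term $H$ as follows. Start with $H=\emptyset$ and take the separators in order. Skip $B_i$ if it intersects $H$. Otherwise **examine** its literals in a fixed order, and add to $H$ each literal $\lambda$ that passes the following tests in turn.*

1. *Every filter satisfies $\lambda$.*
2. *At most $r/8$ jurors falsify $\lambda$.*
3. *Either $\lambda\notin J$, or the advice bit assigned to $\lambda$ is 1. A literal of $J$ is assigned the next unused advice bit when it first reaches this test.*

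*The seed is **live** if the advice bits do not run out, every examined separator contributes a literal, and $H$ is satisfied by at least a $2\theta$ fraction of the validation sample.*

Decoding takes polynomial time. When a separator is appended to the list, terms can only grow, and a seed that is not live cannot become live. Since $\kappa=k+O(u)$, the number of bits in a seed is
$$a=u\big(\lceil z/(48u)\rceil+2r\big)+R\;\le\;k/4+O\big(u(1+r)\big).\tag{1}$$

The three parts of a seed have different jobs. The jurors restrict attention to $O(\kappa)$ literals. The filters remove enough of these that a typical point of the desired term falsifies only $O(u)$ of the rest. We can then afford to keep most of the remaining literals blindly, and spend advice only on those in $J$.

**Theorem 11** *With probability at least $\theta$, the setup has the following property. For every list of separators for pairs $(x,y_i)$, where $x$ is the anchor and each separator has at most $b$ literals, some live seed has a term with at most $z$ literals.*

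**Proof** Choose a term $T$ of $f$ with $\pi(T\mid P)\ge1/s$. Let $\nu$ be $\pi$ conditioned on the points of $P$ that satisfy $T$. For a literal $\lambda$, let $q(\lambda)$ be the probability under $\nu$ that $\lambda$ is false. Call the pool points that satisfy $T$ *useful*, and let $\hat q(\lambda)$ be the fraction of them that falsify $\lambda$.

The expected number of useful points is at least $\Lambda^4$, and given their positions in the pool they are independent draws from $\nu$. We have $z\le6\Lambda$ and $n\le2^\Lambda$. By the Chernoff and Hoeffding bounds, with probability at least $3/4$ there are at least $\Lambda^4/2$ useful points and
$$|\hat q(\lambda)-q(\lambda)|\le1/z\quad\text{for every literal }\lambda.\tag{2}$$
Fix such a pool.

*The candidate literals.* We define a set $Z\supseteq T$ of at most $z$ literals. In the geometric case $Z$ is the set of all literals. In the uniform case $Z=\{\lambda:\hat q(\lambda)\le1/5\}$, so that $q(\lambda)\le1/4$ on $Z$. In this case $\nu$ is uniform on at least $2^{n-\kappa}$ points, and each variable occurring in $Z$ has entropy less than $5/6$ under $\nu$. Subadditivity of entropy gives $n-\kappa\le n-|Z|/6$, so $|Z|\le z$.

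*The filters.* We choose the filters greedily among the useful points. Let $A$ be the set of literals of $Z$ satisfied by all filters chosen so far. It always contains $T$.

While $\sum_{\lambda\in A}\hat q(\lambda)>48u$, some useful point falsifies more than $48u$ literals of $A$, and we choose it. This happens at most $z/(48u)$ times.

In the uniform case, consider next the literals of $A$ with $\hat q(\lambda)>1/20$. Some useful point falsifies at least a $1/20$ fraction of them. Since $z(19/20)^r<1$, another $r$ choices remove them all.

Fill any unused positions with arbitrary useful points. By (2), the final set $A$ satisfies
$$\sum_{\lambda\in A}q(\lambda)\le48u+1.\tag{3}$$

*The intended term.* The set $A$ does not depend on $J$. Define
$$H^*=T\cup(A\setminus J).$$
A point drawn from $\nu$ satisfies $H^*$ if all the literals of $A$ that it falsifies lie in $J$. By (3) and Jensen's inequality,
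$$\mathbb E_J[\nu(H^*)]\ge2^{-9(48u+1)}=4\gamma.$$
Also, $R$ is at least six times the mean of $|A\cap J|$. The Chernoff bound gives $\mathbb P[|A\cap J|>R]\le2^{-R}\le2\gamma$. Hence $\nu(H^*)\cdot\mathbf 1[|A\cap J|\le R]$ has mean at least $2\gamma$. It is bounded by 1, so with probability at least $\gamma$,
$$\nu(H^*)\ge\gamma\quad\text{and}\quad|A\cap J|\le R.$$

Independently, the anchor satisfies $T$ with probability at least $1/s$, and the validation sample is accurate with probability at least $3/4$. All these events hold together with probability at least $\gamma/(4s)=\theta$. Assume they do, and fix a list of separators as in the statement.

*The jurors and the advice.* Consider the ideal decoding in which an examined literal is added exactly when it lies in $H^*$. Every separator intersects $T\subseteq H^*$, so each examined separator contributes a new literal. Since $|H^*|\le z$, the set $W$ of examined literals has size at most $zb$.

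In the uniform case, choose the $r$ jurors independently and uniformly among the useful points. A literal of $A$ has $\hat q\le1/20$ and a literal outside $Z$ has $\hat q>1/5$. By Hoeffding's inequality, the former fails test 2, or the latter passes it, with probability at most
$$\exp\big(-2r(3/40)^2\big)<1/(zb).$$
So some choice of jurors makes no such mistake on $W$. The literals of $Z\setminus A$ fail test 1. Thus a literal of $W$ passes tests 1 and 2 exactly when it lies in $A$. In the geometric case the same holds with no jurors.

At most $R$ literals of $W$ lie in $A\cap J$. List them in the order in which the ideal decoding first examines them, and set the corresponding advice bits to indicate membership in $T$. By induction, this seed follows the ideal decoding step by step. Its term $H$ consists of literals of $H^*$, so $|H|\le z$ and $\pi(H\mid P)\ge\gamma/s=4\theta$. The validation sample is accurate, so the seed is live. ■

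## 6. The Seed-Cover learning algorithm

The algorithm runs in phases $k=0,1,\dots,K$. Phase $k$ starts with a hypothesis $g$ of error at most $2^{-k}$, which in phase 0 is the constant 0. The phase ends as soon as any call to $\mathrm{Check}_k$ accepts, and the accepted hypothesis becomes the next $g$. After phase $K$ the algorithm queries $g$.

Within phase $k$, set $h=0$ and repeat the following two steps.

- Call $\mathrm{Check}_k(h)$.
- Call the procedure Cover with $P=(f\setminus h)\cap X_k$, and replace $h$ by $h\vee G$, where $G$ is the set returned.

Points of $\pi(\cdot\mid P)$ are obtained by querying $h$ and keeping the counterexamples in $X_k$ on which $h$ is 0. Put $M=\lceil3(k+7)/\theta\rceil$.

Cover runs independent *trials* until one returns. A trial draws a setup and starts with an empty list of separators. Let $\Sigma_j$ denote the current set of live seeds whose terms have exactly $j$ literals. For $j=0,1,\dots,z$ in turn, the trial repeats the following *round* while $\Sigma_j$ is nonempty.

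1. Draw $\lceil16(n+\Lambda^2)/\theta^2\rceil$ seeds from $\Sigma_j$. Let $G$ be the set of points of $X_k$ that satisfy at least a $\theta/2$ fraction of their terms.
2. Call $\mathrm{Check}_k(g\vee G)$.
3. Query $g\vee G$ a total of $129M\Lambda^2$ times. If no counterexample lies in $G$, return $G$.
4. Otherwise let $y$ be the first counterexample in $G$, which is negative. Append a separator for $(x,y)$ to the list, where $x$ is the anchor. Use the sweep in the uniform case and the trivial separator in the geometric case.

If $2a+5\le k$, the learner uses Lemma 5 to draw from $\Sigma_j$ and to test whether it is empty. Otherwise it enumerates all $2^a$ seeds and draws uniformly from $\Sigma_j$.

We cap every loop at the polynomial bound proved for it below, and restart the whole algorithm if a cap is exceeded or the last query fails. This lets us take union bounds over all the steps of a run.

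**Lemma 12** *Suppose that $\mathrm{err}(g)\le2^{-k}$, $\mathrm{err}(h)>2^{-k-6}$ and $\pi(h\setminus f)\le2^{-k-7}$. With overwhelming probability, after polynomially many rounds and queries, Cover either ends the phase or returns a set $G$ with*
$$\pi(G\mid f\setminus h)\ge3\theta/8\qquad\text{and}\qquad\pi(G\setminus f)\le2^{-k-7}/M.$$

**Proof** The assumptions give $\pi(f\setminus h)>2^{-k-7}\ge\pi(h\setminus f)$. The complement of $X_k$ is empty in the uniform case and has probability at most $2^{-k-9}$ in the geometric case. So $P$ meets the requirements of Section 5, and $\pi(P)\ge\frac34\pi(f\setminus h)$. A counterexample to $h$ lies in $P$ with probability at least $3/8$, so a setup costs polynomially many queries. We assume that all validation samples are accurate and all uses of Lemmas 4 and 5 succeed.

*The returned set is as claimed.* Each live seed has a term $H$ with $\pi(H\mid P)\ge\theta$. A random point of $P$ therefore satisfies at least a $\theta$ fraction of the sampled terms in expectation. This implies $\pi(G\mid P)\ge\theta/2$, which gives the first inequality.

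The errors of $g\vee G$ outside $G$ are errors of $g$. So if $\pi(G\setminus f)>2^{-k-7}/M$, each counterexample in step 3 lies in $G$ with probability at least $1/(129M)$. Such a set $G$ is returned with probability at most $e^{-\Lambda^2}$.

*A trial is short.* Apply Hoeffding's inequality to each of the $2^n$ points. With overwhelming probability, every point of $G$ satisfies the term of a freshly drawn seed with probability at least $\theta/4$. It then satisfies the terms of at least a $3\theta/16$ fraction of $\Sigma_j$.

A term satisfied by $y$ is disjoint from the new separator, whose literals are all false on $y$. Its seed therefore gains a literal or ceases to be live. No seed enters $\Sigma_j$, because $\Sigma_0,\dots,\Sigma_{j-1}$ are already empty. Each round thus removes at least a $3\theta/16$ fraction of $\Sigma_j$, and a trial has at most $(z+1)\lceil6(a+1)/\theta\rceil$ rounds.

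*Separators are small.* In the geometric case they have at most $k+8\le b$ literals. In the uniform case, the anchor $x$ is a counterexample to $h$, and $y$ is a later counterexample to a hypothesis rejected in step 2. Both hypotheses have error greater than $2^{-k-6}$. Given the past, a counterexample to such a hypothesis equals any particular point with probability at most $2^{k+6-n}$.

So for any fixed pair of query positions, the probability that they supply a particular pair $(x,y)$ in this way is at most $2^{2k+12}$ times its probability under independent uniform sampling. Apply Lemma 8 with $t=\Lambda^2$. The probability that these positions produce a separator with more than $b$ literals is at most
$$3\cdot2^{2k+12-\Lambda^2}\le3\cdot2^{2\Lambda-\Lambda^2}.$$
There are polynomially many pairs of positions. Hence, with overwhelming probability, all separators have at most $b$ literals.

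*Some trial succeeds.* With overwhelming probability, one of the first $\lceil\Lambda^2/\theta\rceil$ setups has the property in Theorem 11. In that trial the sets $\Sigma_0,\dots,\Sigma_z$ are never all empty. The trial must therefore return a set or end the phase. ■

**Theorem 13** *With membership queries and equivalence queries with uniformly random counterexamples, Seed-Cover exactly identifies any $s$-term DNF formula on $n$ variables. It makes an expected $\mathrm{poly}(n,s)$ queries, its hypotheses are circuits of size $\mathrm{poly}(n,s)$, and its expected running time is $\mathrm{poly}(n)\cdot s^{O(\log\log s)}$.*

**Proof** Assume that the conclusions of Lemmas 4 and 12 hold at every call. After $i\le M$ calls to Cover in phase $k$, we have
$$\pi(h\setminus f)\le i\,2^{-k-7}/M\qquad\text{and}\qquad\pi(f\setminus h)\le(1-3\theta/8)^i.$$
The first bound and the rejection of $h$ by $\mathrm{Check}_k$ supply the assumptions of Lemma 12 for the next call. At $i=M$ the two bounds give $\mathrm{err}(h)\le2^{-k-6}$, so $h$ is not rejected. Thus the phase ends within $M$ calls, with a hypothesis of error at most $2^{-k-1}$. After phase $K$ the error is less than $2^{-K}$, and hence is zero.

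A run involves polynomially many events of overwhelming probability, so it succeeds with probability at least $1/2$. The expected number of runs is at most 2.

The hypothesis passed to the next phase is either $h$ or $g\vee G$. Its size therefore grows by at most an additive polynomial per phase. A query made through Lemma 5 contains one copy of $g$ and one copy of the decoder, with the setup and separators built in. So all hypotheses have polynomial size.

All work is polynomial except for the enumeration of seeds, which occurs only when $k<2a+5$. In that case (1) gives
$$k=O\big(u(1+r)\big)\qquad\text{and}\qquad a=O\big(u(1+r)\big).\tag{4}$$
We have $u=O(\log s+\log\Lambda)$, $r=O(\log\Lambda)$ and $\Lambda=O(k+\log(ns))$. So (4) forces $\Lambda=O(\log^2(ns))$, and then
$$a=O\big((\log s+\log\log(ns))\cdot\log\log(ns)\big).$$
If $\log n\le\log^2s$, this is $O(\log s\log\log s)$. Otherwise it is $O(\sqrt{\log n}\,\log\log n)=O(\log n)$. In both cases $2^a\le\mathrm{poly}(n)\cdot s^{O(\log\log s)}$. ■

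**Theorem 14** *With counterexamples from the geometric distribution, Seed-Cover exactly identifies any $s$-term DNF formula on $n$ variables in expected time $\mathrm{poly}(n,s)$, using equivalence queries only.*

**Proof** Membership queries occur only in the sweep, which is not used in this case. The preceding proof applies with $r=0$. Whenever seeds are enumerated, (4) gives $a=O(u)=O(\log(ns))$. ■

With adversarial counterexamples, the conclusion of Theorem 14 would make DNF efficiently PAC learnable (Angluin, 1988). Under the assumption of Daniely and Vardi (2021) this is impossible. In that case, randomizing the teacher turns an intractable learning problem into a tractable one.

## 7. A lower bound for the uniform distribution

We now show, under two assumptions, that the running time in Theorem 13 cannot be made polynomial. The notation of this section is independent of Sections 4–6. Let $q$ be a large power of two, and put $\ell=q^2$ and $N=q^3$.

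**Assumption 15** *There are a constant $c$ and maps $\Gamma:\{0,1\}^D\to\{0,1\}^{D^2}$, each output bit depending on $c$ input bits, with the following property. For every constant $C$ and all large $D$, no circuit of size $D^C$ distinguishes the output on a uniform input from a uniform string with advantage $D^{-C}$.*

**Assumption 16** *There are predicates $\Psi:\{0,1\}^\ell\to\{0,1\}$ with the following property. Let $S$ be a secret random tuple of $\ell$ distinct coordinates out of $N$. For every constant $C$ and all large $\ell$, no circuit of size $2^{C\ell}$ distinguishes, with advantage $1/\ell^2$, a sequence of independent uniform points $w\in\{0,1\}^N$ labeled by $\Psi(w_S)$ from one labeled by fair coins.*

The first is the standard assumption of a local pseudorandom generator with polynomial stretch (Ishai et al., 2008). The second is a version of the junta assumption of Blum et al. (1993), whose candidate for $\Psi$ is the exclusive-or of a parity and a majority. It is stronger than the usual version because the junta is hidden among only $\ell^{3/2}$ variables. The attacks we know take time $2^{\Omega(\ell\log\ell)}$. Vardi (2026) derived hardness of learning juntas from subexponential LWE, but we do not know how to obtain this range of parameters from that result.

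Our target is false only on a set of density $2^{-O(\ell)}$, so that the teacher can be simulated in time $2^{O(\ell)}$. The points of this set carry authentication tags in the style of Wegman and Carter (1981). A small formula can verify a tag only if the intermediate values of its computation appear in the example. We mask those values with juntas.

**Lemma 17** *There are a linear code $\mathcal C\subseteq\{0,1\}^N$, defined by $\ell$ parity checks of $\ell$ variables each, and a distribution on parities $\phi$ of at most $2\ell$ variables, such that $\mathbb P[\phi(w)\oplus\phi(w')=\beta]\le3/4$ for all distinct $w,w'\in\mathcal C$ and all $\beta\in\{0,1\}$.*

**Proof** Index the coordinates by the polynomials $p$ of degree at most 2 over $\mathbb F_q$. For each $(\alpha,\alpha')\in\mathbb F_q^2$, require even parity on the $q^2$ coordinates with $p(\alpha)=\alpha'$. Suppose $p$ is in the support of a codeword. At each of the $q$ field elements, some other polynomial in the support agrees with $p$. Each other polynomial does so at most twice. Hence nonzero codewords have weight greater than $q/2=N/(2\ell)$.

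To draw $\phi$, choose $2\ell$ coordinates independently and uniformly, and sum them with independent uniform coefficients in $\mathbb F_2$. With probability at least $1-1/e$, some chosen coordinate is one where $w$ and $w'$ differ. Given this, $\phi(w)\oplus\phi(w')$ is uniform. ■

Let $L$ be a constant, and put $m=L\ell$ and $D=2^\ell$. Split the output of $\Gamma$ into blocks $\Gamma_\beta$ of $D$ bits, indexed by $\beta\in\{0,1\}^\ell$. Choose independent uniform keys $\sigma_1,\dots,\sigma_m\in\{0,1\}^D$. For a *nonce* $\rho=(\rho_1,\dots,\rho_L)\in\{0,1\}^m$, let $F_i(\rho)$ be the first bit of
$$\Gamma_{\rho_L}(\cdots\Gamma_{\rho_1}(\sigma_i)\cdots).$$
This is the tree construction of Goldreich et al. (1986). The whole table of $F=(F_1,\dots,F_m)$ results from $\mathrm{poly}(D)$ applications of $\Gamma$. Replacing their outputs by uniform strings one at a time, starting from the keys, shows that circuits of size $2^{O(\ell)}$ distinguish this table from a random table with advantage $o(1)$.

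By locality, $F_i(\rho)$ can be evaluated along a $c$-ary tree of depth $L$. Each node has an $\ell$-bit *address* in one of the intermediate strings, and a *value*, which is the bit at that address. The address of the root is fixed. The address of a child is determined by the address of its parent and one block of $\rho$, and does not depend on $i$ or the keys. The value of a leaf is a bit of $\sigma_i$. The value of an inner node is determined by its address, one block of $\rho$, and the values of its children.

**Definition 18** *Choose $F$ as above, independent parities $\phi=(\phi_1,\dots,\phi_m)$ as in Lemma 17, and an independent random tuple $S_{v,i}$ for every node $v$ of the evaluation tree and every $i\le m$. For each $w\in\mathcal C$ and each nonce $\rho$, the set $\mathcal R$ contains one point. This point consists of*

- *$w$, $\rho$, and the addresses of all nodes;*
- *for each pair $(v,i)$, the value of $v$ in the evaluation of $F_i(\rho)$, plus the **mask** $\Psi(w_{S_{v,i}})$ modulo 2;*
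- *the **tag** $\tau=F(\rho)\oplus\phi(w)$.*

*The target $f$ is the complement of $\mathcal R$.*

Membership in $\mathcal R$ is a conjunction of $O(\ell)$ constraints: one for each parity check, address, value and tag bit. Unmasking a value requires $\ell+1$ variables, so for large $\ell$ each constraint involves at most $(c+4)\ell$ variables. Taking one term for each violating assignment of each constraint gives a DNF formula for $f$. Since $n=N+O(\ell)$, for large $\ell$ we have
$$ns\le2^{(c+5)\ell}.\tag{5}$$
The exponent in (5) does not depend on $L$. The density $\epsilon$ of $\mathcal R$ is a power of two, does not depend on the random choices, and is at least $2^{-O(\ell)}$.

**Theorem 19** *Under Assumptions 15 and 16, no algorithm running in time $\mathrm{poly}(n,s)$ exactly identifies every $s$-term DNF formula with probability at least $2/3$ from membership queries and equivalence queries with uniformly random counterexamples. This holds even if hypotheses may be arbitrary circuits.*

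**Proof** Suppose such a learner runs in time $(ns)^d$ for an integer $d$. We may assume that its last query is its output. Put $Q=2^{d(c+5)\ell}$ and $L=6d(c+5)$. By (5), the learner takes at most $Q$ steps on the target of Definition 18. Also $2^m=Q^6$.

*The simulation.* We answer the learner's queries using only independent uniform *samples* from $\mathcal R$. Whenever we need a value $f(y)$, we *guess* 0 if $y$ is one of the samples drawn so far, and 1 otherwise. A membership query is answered with the guess.

For an equivalence query $h$, we make up to $4Q/\epsilon$ attempts. Each attempt does one of the following.

- With probability $\epsilon/2$, it draws a sample $y$, and returns it if $h(y)=1$.
- With probability $1/2$, it draws a uniform $y\in\{0,1\}^n$. If $h(y)=0$, it guesses $f(y)$, and returns $y$ if the guess is 1.
- Otherwise it does nothing.

If no attempt returns a point, the simulation stops with a *timeout*. The simulation takes time $2^{O(\ell)}$, and it guesses 1 at most $Q$ times.

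If the guesses were replaced by the true values, each attempt would return each point of $h\oplus f$ with probability $2^{-n-1}$, and would return no other point. So the simulation can be coupled with a true teacher until the first timeout or wrong guess. One of these must occur if the learner queries $f$ itself.

Call a point for which we guess 1 a *forgery* if its part $w$ lies in $\mathcal C$, its pair $(w,\rho)$ differs from those of all earlier samples, and its tag is $F(\rho)\oplus\phi(w)$. Every wrong guess is a forgery, because $\mathcal R$ has only one point for each pair $(w,\rho)$. Let $\mathcal W$ be the event that a timeout or a forgery occurs. We have shown that
$$\mathbb P[\mathcal W]\ge2/3.\tag{6}$$
The event $\mathcal W$ can be tested using $F$ and $\phi$ alone, without the tuples $S_{v,i}$.

*Two changes to the experiment.* First, replace the masks by fresh random bits in every sample, one pair $(v,i)$ at a time. Each replacement changes $\mathbb P[\mathcal W]$ by $O(1/\ell^2)$, by Assumption 16. Indeed, a distinguisher can take $w$ and the mask for $(v,i)$ from its labeled examples, discarding those with $w\notin\mathcal C$, and choose all other secrets itself. The code has density at least $2^{-\ell}$ and the table of $\Psi$ can be built in, so the distinguisher has size $2^{O(\ell)}$. There are $O(\ell)$ pairs, so the total change is $o(1)$.

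The masked values are now uniform and independent of everything else. The experiment can therefore be run from the table of $F$ alone. Second, replace $F$ by a truly random function. By Assumption 15 this changes $\mathbb P[\mathcal W]$ by $o(1)$.

*The final experiment.* There are at most $4Q^2/\epsilon$ attempts, so the expected number of pairs of samples is at most $4Q^4$. Two samples share a nonce with probability at most $4Q^42^{-m}=o(1)$.

Let $V$ be the set of points with $w\in\mathcal C$ and correct addresses. Its density is at least $2\epsilon$. Until a nonce repeats, the samples can be coupled with independent uniform points of $V$. If $h$ is 1 on at least half of $V$, an attempt returns a sample with probability at least $\epsilon/4$. Otherwise it returns a uniform point with probability at least
$$\tfrac12\big(\epsilon-2^{-n}\cdot4Q^2/\epsilon\big)\ge\epsilon/4,$$
because $n\ge\ell^{3/2}$. So a timeout has probability at most $Qe^{-Q}+o(1)=o(1)$.

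Finally, consider a point for which we guess 1, and condition on the simulation up to that moment, with no nonce repeated. Each tag seen so far is padded by a separate value of $F$. So $\phi$ still has its original distribution, and $F$ is uniform on the unseen nonces. If the point has an unseen nonce, it is a forgery with probability at most $2^{-m}$. Otherwise it shares its nonce with one sample, having parts $w'$ and $\tau'$. A forgery then requires $w\in\mathcal C\setminus\{w'\}$ and $\phi(w)\oplus\phi(w')=\tau\oplus\tau'$. By Lemma 17 this has probability at most $(3/4)^m\le Q^{-2}$.

Summing over at most $Q$ such points gives $\mathbb P[\mathcal W]=o(1)$ in the final experiment, and hence in the original one. This contradicts (6). ■

By Markov's inequality, Theorem 19 also excludes expected polynomial time.

## 8. Discussion

Uniformly random counterexamples make DNF formulas exactly learnable in almost polynomial time with membership queries. Geometric counterexamples give polynomial time without membership queries. Under our assumptions, DNF under the uniform distribution also separates approximate from exact learning: Jackson's algorithm achieves the former in polynomial time, and Theorem 19 rules out the latter.

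Our algorithm relies on general circuits as hypotheses, because it makes the teacher search. As usual in query learning, the teacher's work is not charged to the learner. We do not know whether similar bounds hold when every hypothesis must be a DNF formula.

The upper and lower bounds also do not quite meet. The lower bound shows that the exponent of $s$ must be unbounded, while the upper bound makes it $O(\log\log s)$. We conjecture that the upper bound is tight.

## References

Josh Alman, Shivam Nadimpalli, Shyamal Patel, and Rocco A. Servedio. Faster exact learning of $k$-term DNFs with membership and equivalence queries. arXiv:2507.20336, 2025.

Dana Angluin. Queries and concept learning. *Mach. Learn.*, 2(4):319–342, 1988.

Dana Angluin. Negative results for equivalence queries. *Mach. Learn.*, 5(2):121–150, 1990.

Dana Angluin and Tyler Dohrn. The power of random counterexamples. *PMLR*, 76:452–465, 2017.

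Dana Angluin and Michael Kharitonov. When won't membership queries help? *J. Comput. Syst. Sci.*, 50(2):336–355, 1995.

Jagdeep Bhatia. Simple and fast algorithms for interactive machine learning with random counter-examples. *J. Mach. Learn. Res.*, 22, 2021.

Avrim Blum, Merrick Furst, Michael Kearns, and Richard J. Lipton. Cryptographic primitives based on hard learning problems. In *CRYPTO*, 1993.

Avrim Blum and Steven Rudich. Fast learning of $k$-term DNF formulas with queries. *J. Comput. Syst. Sci.*, 51(3):367–373, 1995.

Mark Braverman, Roi Livni, Yishay Mansour, Shay Moran, and Kobbi Nissim. Learning from equivalence queries, revisited. arXiv:2604.04535, 2026.

Nader H. Bshouty. Exact learning Boolean functions via the monotone theory. *Inf. Comput.*, 123(1):146–153, 1995.

Nader H. Bshouty, Richard Cleve, Ricard Gavaldà, Sampath Kannan, and Christino Tamon. Oracles and queries that are sufficient for exact learning. *J. Comput. Syst. Sci.*, 52(3):421–433, 1996.

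Nader H. Bshouty and Dmitry Gavinsky. PAC = PAExact and other equivalent models in learning. In *FOCS*, 2002.

Nader H. Bshouty, Jeffrey C. Jackson, and Christino Tamon. Exploring learnability between exact and PAC. In *COLT*, 2002.

Hunter Chase, James Freitag, and Lev Reyzin. Applications of Littlestone dimension to query learning and to compression. arXiv:2310.04812, 2023.

Amit Daniely and Gal Vardi. From local pseudorandom generators to hardness of learning. In *COLT*, 2021.

Anindya De, Ilias Diakonikolas, and Rocco A. Servedio. Learning from satisfying assignments. In *SODA*, 2015.

Dmitry Gavinsky and Avi Owshanko. PExact = Exact learning. In *COLT*, 2004.

Grzegorz Głuch and Rüdiger Urbanke. Exponential separation between two learning models and adversarial robustness. In *NeurIPS*, 2021.

Oded Goldreich, Shafi Goldwasser, and Silvio Micali. How to construct random functions. *J. ACM*, 33(4):792–807, 1986.

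Oscar H. Ibarra and Tao Jiang. Learning regular languages from counterexamples. *J. Comput. Syst. Sci.*, 43(2):299–316, 1991.

Yuval Ishai, Eyal Kushilevitz, Rafail Ostrovsky, and Amit Sahai. Cryptography with constant computational overhead. In *STOC*, 2008.

Jeffrey C. Jackson. An efficient membership-query algorithm for learning DNF with respect to the uniform distribution. *J. Comput. Syst. Sci.*, 55(3):414–440, 1997.

Adam R. Klivans and Rocco A. Servedio. Learning DNF in time $2^{\tilde O(n^{1/3})}$. *J. Comput. Syst. Sci.*, 68(2):303–318, 2004.

Ramamohan Paturi, Pavel Pudlák, and Francis Zane. Satisfiability coding lemma. *Chicago J. Theor. Comput. Sci.*, 1999.

Gal Vardi. Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514, 2026.

Mark N. Wegman and J. Lawrence Carter. New hash functions and their use in authentication and set equality. *J. Comput. Syst. Sci.*, 22(3):265–279, 1981.
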